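\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Nc{\mathcal{N}}
\def\Rc{\mathcal{R}}
\def\Tc{\mathcal{T}}
\def\Yc{\mathcal{Y}}
\def\eps{\varepsilon}
\def\Tr{\mathrm{Tr}}
\def\Err{\mathrm{Err}}
\def\dist{\mathrm{dist}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{Regularity and Exact Order of Discretization for BSDEs\\ with an Arbitrary Convex Constraint on the Gains-Process}
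\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimal solution $(Y,Z,K)$ of a Markovian backward stochastic differential equation (BSDE) with Lipschitz data, whose gains process is constrained by a closed convex set containing the origin. The set may have flat faces or empty interior, and the driver need not be convex. We prove that the second space derivatives and the time derivative of the value function are bounded by $C(T-t)^{-1/2}$, with a constant that does not depend on the set. Hence, before the terminal time, $Z$ is continuous and $K$ has a locally bounded density. We then determine the order of the approximation by facelifts at the dates of a grid. The order is at least $1/2$ for every set and every grid. If the origin is interior to the set, a graded grid gives the optimal order $1$. If it is not, there are data for which no choice of grids does better than $1/2$.
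\end{abstract}

\section{Introduction}

This paper deals with the minimal solution of the BSDE
\[
Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dB_s+K_T-K_t,\qquad Z\in\sigma^\top(\cdot,X)\,\Cc ,
\]
where $X$ is a nondegenerate diffusion with volatility $\sigma$, $K$ is nondecreasing, and $\Cc$ is a closed convex set containing $0$. In finance, $Y$ is the super-replication price when positions must stay in $\Cc$. The usual sets are boxes, simplices, orthants (no short sales) and subspaces (incomplete markets). They have flat faces, and often $0$ is not an interior point.

The minimal solution was constructed in \cite{CKS98,Peng99}. Bouchard, Elie and Moreau \cite{BEM18} showed that $Y=v(\cdot,X)$ with $v$ Lipschitz in space and $\frac12$-H\"older in time, and that $K$ is continuous before $T$. They also showed that $v(t,\cdot)$ equals its facelift, that is, its smallest majorant with gradient in $\Cc$. Kharroubi, Lim and Warin \cite{KLW20} built a scheme on this property: solve the unconstrained equation between the dates of a grid $\Rc$, and take the facelift at each date. They proved that the resulting function $v^\Rc$ converges to $v$, without a rate. Both papers point to the same obstacle, which is the lack of information on $K$. Two questions remain: how regular are $Z$ and $K$, and how fast does the scheme converge? We answer them for every set $\Cc$.

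Our first result (Theorem \ref{thm-reg}) is that, for $t<T$,
\[
|\partial_tv(t,x)|+|D^2v(t,x)|\le\frac{C}{\sqrt{T-t}},\qquad 0\le dK_t\le\frac{C\,dt}{\sqrt{T-t}},
\]
with a constant \emph{independent of} $\Cc$. It implies the $L^2$-regularity of $Z$ in the sense of Zhang \cite{Zhang04}, on which the error analysis of backward schemes such as \cite{HPW20} rests.

Second derivative bounds under a uniformly convex gradient constraint go back to \cite{Evans79,Wiegner81}; see \cite{Hynd,HM} for later developments. These are interior estimates, and no interior estimate exists for a general set: $x_1-|x_2|$ is a viscosity solution of $\min\{-\Delta u,1-|Du|_\infty\}=0$. When $\Cc$ has empty interior the difficulty is greater, since every supersolution then satisfies the variational inequality. Sets that are not strictly convex have been treated under additional structure, namely equivalence with a double obstacle problem \cite{Safdari}, concavity of the solution \cite{CQ26}, or a control problem with twice differentiable data \cite{Krylov80}. A Lipschitz BSDE has none of these.

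Our second result (Theorems \ref{thm-half}, \ref{thm-one} and \ref{thm-lower}) gives the order of the scheme. For every $\Cc$ and every grid,
\[
0\le v-v^\Rc\le C\,|\Rc|^{1/2}.
\]
If $0\in\operatorname{int}\Cc$, a graded grid with $N$ steps gives an error $O(1/N)$, and no grid does better unless $K$ vanishes before $T$. If $0\notin\operatorname{int}\Cc$, there is a single driver for which every grid with $N$ steps has error at least $c/\sqrt N$. When $\Cc$ is a subspace, the orthogonal coordinates act as a control on the drift and the volatility, and the scheme is an analogue of the approximation by piecewise constant policies. For that problem the orders $1/6$ and $1/4$ were obtained in \cite{Krylov99} and \cite{JPR19}, where degenerate diffusions are allowed but the equation is convex.

The two upper estimates use different methods. For the regularity, we observe that increments of the penalized solution are almost supermartingales along its optimally controlled diffusion. An energy estimate along this diffusion, in the spirit of the adjoint method \cite{Evans10}, compares second order difference quotients at two consecutive dyadic scales, with a summable error. For the order $1/2$, we follow Krylov's idea \cite{Krylov99} of smoothing the discrete solution into a supersolution. In place of shaking the coefficients, we use a nonlinear average of the type that defines shortfall risk \cite{FS02}, with a band-limited kernel. The nonlinearity absorbs the nonconvex driver, and the kernel lets us sum the Euler--Maclaurin series exactly. Graded grids are a known remedy for terminal singularities, see \cite{GM10}. We do not study the neural network step of \cite{KLW20}.

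Section \ref{sec2} contains the setting. Section \ref{sec3} proves the regularity theorem. Section \ref{sec4} proves the order $1/2$ for an arbitrary constraint, and Section \ref{sec5} identifies the exact order. Auxiliary results are in the appendix.

\section{Constrained and discretely constrained BSDEs}\label{sec2}

\subsection{The minimal solution and its value function}

Let $T>0$ and let $B$ be a $d$-dimensional Brownian motion with completed filtration $(\Fc_t)$. We work under the assumptions used in \cite{KLW20} for the convergence of their algorithm, written with a single constant $L$.

\medskip
\noindent\textbf{(H$b,\sigma$)} The matrix $\sigma$ is invertible, $|b|+|\sigma|+|\sigma^{-1}|\le L$, and
\[
|b(t,x)-b(t',x')|+|\sigma(t,x)-\sigma(t',x')|\le L\big(|t-t'|^{1/2}+|x-x'|\big).
\]
\noindent\textbf{(H$f,g$)} The function $g$ is $L$-Lipschitz, $|g|+|f(\cdot,\cdot,0,0)|\le L$, and
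\[
|f(t,x,y,z)-f(t',x',y',z')|\le L\big(|t-t'|^{1/2}+|x-x'|+|y-y'|+|z-z'|\big).
\]

We fix a compact convex set $\Cc\subset\R^d$ containing $0$. Unbounded sets reduce to this case, see Remark \ref{rem-unbounded}. \emph{The letters $C,c$ denote positive constants that depend only on $d$, $T$ and $L$.} We set $a=\sigma\sigma^\top$, fix $\kappa=\kappa(L)>0$ with $a\ge\kappa I$, and write
\begin{gather*}
\Lc\varphi=b\cdot D\varphi+\tfrac12\Tr(aD^2\varphi),\qquad G(t,x,y,p)=b(t,x)\cdot p+f(t,x,y,\sigma(t,x)^\top p),\\
\Nc[\varphi]=\partial_t\varphi+\Lc\varphi+f(\cdot,\varphi,\sigma^\top D\varphi)=\partial_t\varphi+\tfrac12\Tr(aD^2\varphi)+G(\cdot,\varphi,D\varphi).
\end{gather*}

Let $X=X^{t,x}$ solve $dX_s=b(s,X_s)ds+\sigma(s,X_s)dB_s$ with $X_t=x$. A solution of the constrained BSDE is a square integrable adapted triple $(Y,Z,K)$, with $Y,K$ c\`adl\`ag, $K$ nondecreasing and $K_t=0$, such that
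\begin{equation}\label{cbsde}
Y_s=g(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r)dr-\int_s^TZ_r\cdot dB_r+K_T-K_s,\qquad Z\in\sigma^\top(\cdot,X)\Cc\ \text{ a.e.}
\end{equation}
By \cite[Theorem 4.2]{Peng99}, there is a solution $(Y^{t,x},Z^{t,x},K^{t,x})$ whose first component is smallest. We put $v(t,x)=Y^{t,x}_t$ for $t<T$.

The support function of $\Cc$ and the facelift operator are
\[
\delta(y)=\sup_{p\in\Cc}p\cdot y\ge0,\qquad F_\Cc[\varphi](x)=\sup_{y\in\R^d}\{\varphi(x+y)-\delta(y)\}.
\]
The operator $F_\Cc$ is monotone and idempotent, and commutes with the addition of constants. It increases neither the sup norm nor the Lipschitz constant. A Lipschitz function satisfies $\varphi\le F_\Cc[\varphi]$, with equality everywhere if and only if $D\varphi\in\Cc$ a.e. Let $\hat g=F_\Cc[g]$. By \cite[Theorem 2.1]{BEM18} and \cite[Section 2.2]{KLW20},
\begin{equation}\label{markov}
Y^{t,x}_s=v(s,X^{t,x}_s)\ \text{ for }s<T,\qquad Y^{t,x}_{T-}=\hat g(X_T^{t,x}).
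\end{equation}
We extend $v$ by $v(T,\cdot)=\hat g$.

\subsection{The discretely constrained BSDE}

For $\varphi$ bounded and Lipschitz, let $S_{t,t'}\varphi(x)$ be the value at time $t$ of the unconstrained BSDE with driver $f$ and terminal condition $\varphi(X^{t,x}_{t'})$. As a function of $(t,x)$ it is continuous up to $t'$ and solves $\Nc=0$ classically before $t'$. Its derivatives are bounded on $[0,t'']\times\R^d$ for each $t''<t'$.

For a grid $\Rc=\{0=r_0<\dots<r_N=T\}$ we set
\[
h_i=r_{i+1}-r_i,\qquad|\Rc|=\max_ih_i,\qquad|\Rc|_*=\max_i\frac{h_i}{\sqrt{T-r_i}} .
\]
The scheme of \cite{KLW20} is defined by $v^\Rc(T,\cdot)=\hat g$ and
\[
v^\Rc(t,\cdot)=S_{t,r_{i+1}}v^\Rc(r_{i+1},\cdot)\ \text{ for }r_i<t<r_{i+1},\qquad v^\Rc(r_i,\cdot)=F_\Cc\big[S_{r_i,r_{i+1}}v^\Rc(r_{i+1},\cdot)\big].
\]
The associated processes are $Y^\Rc=v^\Rc(\cdot,X)$ and $Z^\Rc=(\sigma^\top Dv^\Rc)(\cdot,X)$. By \cite[Section 3]{KLW20},
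\begin{equation}\label{klw}
v^\Rc\le v,\qquad |v^\Rc|+|Dv^\Rc|\le C .
\end{equation}
The constant comes from the operators $S$ alone, so it does not depend on $\Cc$. We study
\[
\Err(\Rc)=\sup_{[0,T]\times\R^d}(v-v^\Rc).
\]

We use two elementary tools. The first is linearization \cite{EKPQ97}. Suppose that $d\bar Y=-(f(s,X,\bar Y,\bar Z)+\lambda)ds+\bar Z\cdot dB$ on $[t,t']$, and that $\Yc$ solves the same equation with $\lambda=0$. Then
\begin{equation}\label{lin}
\bar Y_t-\Yc_t=\E^\Q\Big[\Gamma_{t'}(\bar Y_{t'}-\Yc_{t'})+\int_t^{t'}\Gamma_s\lambda_s\,ds\,\Big|\,\Fc_t\Big],
\end{equation}
where $|\log\Gamma_s|\le L(s-t)$ and, under $\Q$, the process $B$ has a drift bounded by $L$.

The second is a pair of barriers. Let $\varphi=F_\Cc[\varphi]$ with $|\varphi|+|D\varphi|\le C$, let $r\le T$, and let $\varphi_\ell$ be a mollification of $\varphi$ at scale $\ell\le\sqrt T$. Since $|\Nc[\varphi_\ell]|\le C/\ell$, the functions
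\begin{equation}\label{barrier}
\varphi^\pm(s,x)=\varphi_\ell(x)\pm Ce^{L(r-s)}\Big(\ell+\frac{r-s}{\ell}\Big),\qquad s\le r,
\end{equation}
satisfy $\pm\Nc[\varphi^\pm]\le0$, $D\varphi^\pm\in\Cc$ and $\varphi^-(r,\cdot)\le\varphi\le\varphi^+(r,\cdot)$. If $r\in\Rc$ and $\varphi=v^\Rc(r,\cdot)$, backward induction gives $\varphi^-\le v^\Rc\le\varphi^+$ before $r$. Choosing $\ell=\sqrt{r-t}$, we get $|v^\Rc(t,\cdot)-v^\Rc(r,\cdot)|\le C\sqrt{r-t}$. Hence
\begin{equation}\label{holderR}
|v^\Rc(t,\cdot)-\hat g|\le C\sqrt{T-t},\qquad|v^\Rc(t,\cdot)-v^\Rc(t',\cdot)|\le C\sqrt{|t-t'|+|\Rc|}.
\end{equation}

\section{Regularity of the minimal solution}\label{sec3}

\begin{Theorem}\label{thm-reg}
The gradient $Dv$ is continuous on $[0,T)\times\R^d$ and takes its values in $\Cc$. The weak derivatives $\partial_tv$ and $D^2v$ are functions, and $k=-\Nc[v]$ is nonnegative, with
\[
|Dv|\le C,\qquad|\partial_tv(t,x)|+|D^2v(t,x)|+k(t,x)\le\frac{C}{\sqrt{T-t}}\quad\text{a.e.}
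\]
Moreover $k=0$ a.e.\ on $\{Dv\in\operatorname{int}\Cc\}$, and for every $(t,x)\in[0,T)\times\R^d$,
\[
Z^{t,x}_s=(\sigma^\top Dv)(s,X_s^{t,x}),\qquad K^{t,x}_s=\int_t^sk(r,X^{t,x}_r)\,dr+(\hat g-g)(X^{t,x}_T)\mathbf 1_{s=T}.
\]
\end{Theorem}

\subsection{An estimate independent of the penalization}

Let $H_n(p)=n\,\dist(p,\Cc)^2$, and let $g_n$ be a mollification of $\hat g$ at scale $1/n$. By Proposition \ref{prop-pen}, the equation
\begin{equation}\label{pen}
\Nc[u_n]+H_n(Du_n)=0,\qquad u_n(T,\cdot)=g_n,
\end{equation}
has a solution in $C^{1,2}_b([0,T]\times\R^d)$, which satisfies
\begin{equation}\label{first}
|u_n|\le C,\qquad|u_n(t,x)-u_n(t',x')|\le C\big(|t-t'|^{1/2}+|x-x'|\big).
\end{equation}

\begin{Proposition}\label{prop-second}
For all $n\ge1$ and $(t,x)\in[0,T)\times\R^d$,
\[
\big(|\partial_tu_n|+|D^2u_n|+H_n(Du_n)\big)(t,x)\le\frac C{\sqrt{T-t}}.
\]
\end{Proposition}

Apart from \eqref{first} and qualitative smoothness, the proof uses only the convexity of $\sqrt{H_n}$. We drop the index $n$ and set
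\[
q=H(Du),\qquad\beta=DH(Du),\qquad\Ac=\partial_t+\Lc+\beta\cdot D .
\]
The field $\beta$ is bounded and Lipschitz in $x$, so that
\begin{equation}\label{Xhat}
d\hat X_s=(b+\beta)(s,\hat X_s)ds+\sigma(s,\hat X_s)dB_s,\qquad\hat X_t=x,
\end{equation}
is well posed. No bound on $\beta$ will enter the estimates.

Consider a time interval $I$ and a number $M$ with $1+|\partial_tu|+|D^2u|+q\le M$ on $I\times\R^d$. For $\zeta=(\theta,z)\in\R_+\times\R^d$, put $|\zeta|=\sqrt\theta+|z|$ and $\varphi^\zeta(t,x)=\varphi(t+\theta,x+z)$. All times below are in $I$. By interpolation, $|Du^\zeta-Du|\le CM|\zeta|$. Subtracting the equations for $u^\zeta$ and $u$, we find that $w_\zeta=u^\zeta-u$ satisfies
\begin{equation}\label{shift}
|\Ac w_\zeta+\Bc_\zeta|\le CM|\zeta|,\qquad\text{where}\quad\Bc_\zeta=q^\zeta-q-\beta\cdot(Du^\zeta-Du).
\end{equation}
Since $\sqrt H$ is convex, $\beta\cdot(Du^\zeta-Du)\le2\sqrt q\,(\sqrt{q^\zeta}-\sqrt q)$. Therefore
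\begin{equation}\label{bregman}
\Bc_\zeta\ge\big(\sqrt{q^\zeta}-\sqrt q\big)^2\ge0,\qquad|q^\zeta-q|\le2\sqrt{M\Bc_\zeta}.
\end{equation}

Fix a constant symmetric matrix $A$ with $\frac\kappa2I_d\le A\le CI_d$. Let $\gamma_\theta$ be the centered Gaussian law with covariance $\theta A$, and define
\[
P_\theta\varphi=\int\varphi^{(\theta,z)}\gamma_\theta(dz),\qquad\Theta=\partial_tu+\tfrac12\Tr(AD^2u),\qquad Q_h=\frac{P_hu-u}{h}=\frac1h\int_0^hP_\theta\Theta\,d\theta .
\]
The proof of Proposition \ref{prop-second} rests on a comparison of $Q_h$ with $Q_{2h}$.

\begin{Lemma}\label{lem-scales}
Let $h,\tau>0$ with $[t,t+\tau+2h]\subset I$. For every $x\in\R^d$,
\[
Q_h(t,x)\ge\inf_{[t,t+\tau]\times\R^d}Q_{2h}-CM\Big(\sqrt{h/\tau}+h^{1/4}+\tau/\sqrt h\Big).
\]
\end{Lemma}

\begin{proof}
Write $\av{\varphi}=\tau^{-1}\E\int_t^{t+\tau}\varphi(s,\hat X_s)ds$ and $\varpi=(h/\tau+\sqrt h)^{1/2}$.

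\smallskip
\noindent\textit{Step 1. The average of $\Bc_\zeta$.} We have $|w_{(\theta,z)}+w_{(\theta,-z)}|\le M(2\theta+|z|^2)$. We apply It\^o's formula to this sum along $\hat X$. Using \eqref{shift} and $\Bc_{(\theta,-z)}\ge0$, we get $\av{\Bc_\zeta}\le CM(|\zeta|^2/\tau+|\zeta|)$. Hence
\begin{equation}\label{avB}
\int\av{\Bc_{(\theta,z)}}\Big(1+\frac{|z|}{\sqrt\theta}\Big)\gamma_\theta(dz)\le CM\varpi^2,\qquad0<\theta\le2h .
\end{equation}

\noindent\textit{Step 2. An energy estimate.} Fix $\theta\in(0,h]$ and let $U=P_{2\theta}Du-P_\theta Du$. Then $|U|\le CM\sqrt\theta$. Gaussian integration by parts gives
\[
P_\theta Du=\int w_{(\theta,z)}\,(\theta A)^{-1}z\,\gamma_\theta(dz).
\]
Thus $U$ is of class $C_b^{1,2}$, and $\av{|\Ac U|}\le CM\varpi^2/\sqrt\theta$ by \eqref{shift} and \eqref{avB}. It\^o's formula for $|U|^2$ now yields
\begin{equation}\label{energy}
\kappa\av{|DU|^2}\le\frac{\sup|U|^2}{\tau}+2\sup|U|\,\av{|\Ac U|}\le CM^2\varpi^2 .
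\end{equation}

\noindent\textit{Step 3. Comparison of the two scales.} By \eqref{pen}, $\Theta=\frac12\Tr((A-a)D^2u)-G(\cdot,u,Du)-q$. With \eqref{bregman}, this gives
\[
\Big|\Theta^\zeta-\tfrac12\Tr\big((A-a)D^2u^\zeta\big)+G(\cdot,u,Du)+q\Big|\le CM|\zeta|+2\sqrt{M\Bc_\zeta}.
\]
We integrate in $z$ at the time shifts $2\theta$ and $\theta$, and subtract. The terms $G(\cdot,u,Du)+q$ cancel, and the second order terms leave $\frac12\Tr((A-a)DU)$. By \eqref{avB}, \eqref{energy} and the Cauchy--Schwarz inequality, $\av{|P_{2\theta}\Theta-P_\theta\Theta|}\le CM\varpi$. Since
\[
Q_{2h}-Q_h=\frac1h\int_0^h(P_{2\theta}\Theta-P_\theta\Theta)\,d\theta ,
\]
we obtain $\av{|Q_{2h}-Q_h|}\le CM\varpi$.

Finally, $Q_h=h^{-1}\int w_{(h,z)}\gamma_h(dz)$ satisfies $\Ac Q_h\le CM/\sqrt h$, by \eqref{shift} and $\Bc_\zeta\ge0$. Therefore
\[
Q_h(t,x)\ge\av{Q_h}-CM\tau/\sqrt h\ge\av{Q_{2h}}-CM\big(\varpi+\tau/\sqrt h\big).\qedhere
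\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-second}]
Let $M(t)=1+\sup_x(|\partial_tu|+|D^2u|+q)(t,x)$. The number $M_*=\sup_{t<T}\sqrt{T-t}\,M(t)$ is finite. Fix $t_0<T$ and $\eps\in(0,\frac1{16}]$, and take
\[
\ell=T-t_0,\qquad I=[t_0,t_0+\ell/2],\qquad M=M_*\sqrt{2/\ell}.
\]
For $j\ge0$, set
\[
\lambda_j=2^{-j}\eps,\qquad\tau_j=\lambda_j^{2/3}\ell,\qquad s_j=t_0+\sum_{i>j}\tau_i,\qquad m_j=\inf_{[t_0,s_j]\times\R^d}Q_{\lambda_j\ell}.
\]
Then $s_0+\eps\ell\le t_0+\ell/2$. Lemma \ref{lem-scales}, with $h=\lambda_j\ell$ and $\tau=\tau_j$, gives $m_j\ge m_{j-1}-CM\lambda_j^{1/6}$ for $j\ge1$. By \eqref{first}, $m_0\ge-C/\sqrt{\eps\ell}$. Since $Q_h\to\Theta$ as $h\to0$, summation over $j$ gives
\[
\Theta(t_0,\cdot)\ge-C/\sqrt{\eps\ell}-C\eps^{1/6}M .
\]
Given $x_0$ and a unit vector $e$, choose $A=a(t_0,x_0)\pm\frac\kappa2ee^\top$. At $(t_0,x_0)$ we then have
\[
\Theta=\pm\tfrac\kappa4\,e^\top D^2u\,e-G(\cdot,u,Du)-q .
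\]
As $q\ge0$ and $|G(\cdot,u,Du)|\le C$, the two choices of sign bound both $q$ and $|D^2u|$ at this point. Equation \eqref{pen} then bounds $|\partial_tu|$. We conclude that
\[
\sqrt\ell\,M(t_0)\le C\eps^{-1/2}+C\eps^{1/6}M_* .
\]
It remains to take the supremum over $t_0$ and to fix $\eps$ with $C\eps^{1/6}\le\frac12$.
\end{proof}

\subsection{The processes $Z$ and $K$}

\begin{proof}[Proof of Theorem \ref{thm-reg}]
By \eqref{first} and Proposition \ref{prop-second}, along a subsequence, $u_n$ converges locally uniformly on $[0,T]\times\R^d$ to a function $u$ with $u(T,\cdot)=\hat g$. Locally in $[0,T)\times\R^d$, the gradients converge uniformly, and $\partial_tu_n$ and $D^2u_n$ converge weakly-$*$. Since $n\,\dist(Du_n,\Cc)^2\le C/\sqrt{T-t}$, we have $Du\in\Cc$. The function $k=-\Nc[u]$ is the weak-$*$ limit of $H_n(Du_n)$. It is therefore nonnegative, and vanishes a.e.\ on the open set $\{Du\in\operatorname{int}\Cc\}$. All the announced bounds hold for $u$.

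By the It\^o--Krylov formula \cite[Section 2.10]{Krylov80}, the process equal to $u(s,X_s)$ before $T$ and to $g(X_T)$ at $T$ solves \eqref{cbsde}. Its other components are given by the formulas of the theorem, with $u$ in place of $v$. Minimality gives $v\le u$.

Conversely, the penalty vanishes along $Z^{t,x}$. By \eqref{markov}, the minimal solution is thus a supersolution of the BSDE with terminal value $\hat g(X_T)$ and driver $f+H_n((\sigma^\top)^{-1}z)$, where $H_n$ is truncated as in Proposition \ref{prop-pen}. The process $u_n(\cdot,X)$ solves this BSDE with terminal value $g_n(X_T)$. Comparison gives
\begin{equation}\label{below}
u_n\le v+C/n ,
\end{equation}
since only the Lipschitz constant in $y$ enters the constant. Hence $u=v$. The formulas for $Z$ and $K$ follow from \eqref{markov} and the uniqueness of the semimartingale decomposition.
\end{proof}

\begin{Corollary}
The process $Z=Z^{0,x}$ has a continuous version on $[0,T)$, and for every grid
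\[
\sum_{i=0}^{N-1}\E\int_{r_i}^{r_{i+1}}|Z_s-Z_{r_i}|^2ds\le C|\Rc|_* .
\]
\end{Corollary}

\begin{proof}
For $r<s<T$, interpolation gives $|Dv(s,x)-Dv(r,x')|\le C(\sqrt{s-r}+|x-x'|)/\sqrt{T-s}$. Hence
\[
\E|Z_s-Z_r|^2\le C\min\Big\{1,\frac{s-r}{T-s}\Big\}\le2C\,\frac{s-r}{T-r}.
\]
The sum is at most $C\sum_ih_i^2/(T-r_i)\le C|\Rc|_*\int_0^T(T-t)^{-1/2}dt$.
\end{proof}

\begin{Remark}
Theorem \ref{thm-reg} cannot be improved to $v\in C^{1,2}$, even for analytic data. Take $d=1$, $b=0$, $\sigma=1$, $g=0$, $\Cc=[-1,1]$ and $f=\lambda\arctan x$, and suppose $v\in C^{1,2}$. Fix $t\in(0,T)$. Let $[x_1,x_2]$, with $x_1<x_2$, be a maximal interval on which $|Dv(t,\cdot)|=1$; it is bounded because $v$ is. At both ends, $D^2v=k=0$ by continuity. Also $\partial_tv$ takes the same value at both ends, since $|v(s,x_2)-v(s,x_1)|$ is maximal at $s=t$. Thus $f(x_1)=f(x_2)$, which is false. So no such interval exists, and $k\equiv0$. Then $v$ is the unconstrained solution, which violates the constraint for large $\lambda$.
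\end{Remark}

\section{Discrete-time approximation of an arbitrary constraint}\label{sec4}

\begin{Theorem}\label{thm-half}
For every grid, $\Err(\Rc)\le C|\Rc|^{1/2}$.
\end{Theorem}

The function $v^\Rc$ is a supersolution of the unconstrained equation, but its gradient is known to lie in $\Cc$ only at the dates of the grid. We need a smoothing that uses only these dates and nearly preserves the supersolution property.

\subsection{A nonlinear smoothing of the discrete solution}

\begin{Proposition}\label{prop-smooth}
There is $\Lambda=\Lambda(d,T,L)\ge1$ with the following property. If $\eps=\Lambda|\Rc|^{1/2}\le1$, there are a smooth function $\bar w$ on $[0,T]\times\R^d$ and a continuous function $\pi\ge0$ on $[0,T]$ such that
\[
D\bar w\in\Cc,\qquad|\bar w-v^\Rc|\le C\eps,\qquad\Nc[\bar w](t,x)\le\pi(t),\qquad\int_0^T\pi(t)dt\le C\eps .
\]
\end{Proposition}

\begin{proof}
Put $h=|\Rc|$ and $w=v^\Rc$. Extend the grid to $\R$ with steps $h$, and extend $w$ by $w(0,\cdot)$ before $0$ and by $\hat g$ after $T$. Then $w$ is left-continuous in time, and
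\begin{equation}\label{jumps}
w(r_i,\cdot)=F_\Cc[w(r_i,\cdot)],\qquad w(r_i,\cdot)\ge w(r_i+,\cdot),\qquad i\in\mathbb Z .
\end{equation}
We use the densities $\vartheta_2,\vartheta_8$ of Lemma \ref{lem-kernel}, and the measure $m=\sum_im_i\delta_{r_i}$ and functions $\psi_j$ of Lemma \ref{lem-quad}. The constants $C,c$ below do not depend on $\Lambda$.

\smallskip
\noindent\textit{Step 1. Definition of $\bar w$.} Let
\[
\rho(s,z)=\eps^{-d-2}\vartheta_8(s/\eps^2)\prod_{l=1}^d\vartheta_8(z_l/\eps),\qquad\Phi(0)=0,\quad\Phi'(y)=1+\int_{y/\eps}^\infty\vartheta_2 .
\]
Thus $1\le\Phi'\le2$ and $\Phi''(y)=-\eps^{-1}\vartheta_2(y/\eps)$. We define $\bar w(t,x)$ as the unique solution of
\begin{equation}\label{defw}
\iint\rho(s-t,x'-x)\,\Phi\big(w(s,x')-\bar w(t,x)\big)\,dx'\,m(ds)=0 .
\end{equation}
It is smooth by the implicit function theorem. The map $w\mapsto\bar w$ is monotone, commutes with space translations and with the addition of constants, and involves only the dates $r_i$. So the inequalities $w(r_i,\cdot+z)\le w(r_i,\cdot)+\delta(z)$ pass to $\bar w$, and $D\bar w\in\Cc$. In the same way, $|\bar w|+|D\bar w|\le C$.

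From now on $(t,x)$ is fixed, and $\rho$ stands for $\rho(s-t,x'-x)$. Set
\[
\Delta=1+\big(|s-t|^{1/2}+|x'-x|\big)/\eps .
\]
Then $\iint\rho\,dx'ds=1$ and $\iint\rho\Delta^4dx'ds\le C$. Since $h\le\eps^2$, the functions $\rho$ and $\Delta$ vary by a bounded factor over one step. Replacing $ds$ by $m(ds)$ therefore changes these integrals by a bounded factor. By \eqref{klw} and \eqref{holderR}, $|w(s,x')-w(t,x)|\le C\eps\Delta$. Equation \eqref{defw} expresses $\bar w(t,x)$ as a mean of $w$ with weights between $\rho$ and $2\rho$. Hence
\begin{equation}\label{close}
|\bar w(t,x)-w(t,x)|\le C\eps,\qquad|w(s,x')-\bar w(t,x)|\le C\eps\Delta .
\end{equation}

\noindent\textit{Step 2. The equation for $\bar w$.} Let $y_0=\bar w(t,x)$, $p=D\bar w(t,x)$, $a_0=a(t,x)$ and $G_0=G(t,x,y_0,p)$. On functions of $(s,x',y)\in\R\times\R^d\times\R$, consider the constant coefficient operators
\[
\nabla=D_{x'}+p\,\partial_y,\qquad\Tc=-\partial_s+G_0\,\partial_y+\tfrac12\Tr(a_0\nabla^2).
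\]
Let $J(s,x',y)=\rho\,\Phi(y-y_0)$. Differentiating \eqref{defw} once in $t$ and twice in $x$ gives
\begin{equation}\label{eqw}
\Nc[\bar w](t,x)\iint J_y\big(s,x',w(s,x')\big)dx'm(ds)=\iint(\Tc J)\big(s,x',w(s,x')\big)dx'm(ds)=:\Sigma .
\end{equation}
The integral on the left is at least $c$, so we need an upper bound on $\Sigma$.

\smallskip
\noindent\textit{Step 3. Summation of the Euler--Maclaurin series.} By Lemma \ref{lem-kernel}, each derivative in $x'$ or $y$ costs a factor $C/\eps$, and each derivative in $s$ a factor $C/\eps^2$. As $\eps\le1$, we get for $j\ge0$, with $\lambda=C/\eps^2$,
\[
|\Tc^jJ|\le2\lambda^j\rho\,(\eps+|y-y_0|),\quad|\Tc^jJ_y|\le\lambda^jJ_y,\quad|\Tc^jJ_{yy}|\le\lambda^j|J_{yy}|,\quad|\nabla\Tc^jJ_y|\le C\lambda^j\rho/\eps .
\]
Since $|\psi_j|\le(Ch)^j$ and $h/\eps^2=\Lambda^{-2}$, we can fix $\Lambda$ so that $|\psi_j|\lambda^j\le3^{-j}$ for all $j\ge1$. We define
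\[
\tilde J=J-\sum_{j\ge1}\psi_j(s)\,\Tc^jJ .
\]
The series may be differentiated term by term between the dates of the grid, and
\begin{equation}\label{signs}
0\le\tilde J_y\le3\rho,\qquad|\nabla\tilde J_y|\le\frac{C\rho}\eps,\qquad\tilde J_{yy}\le-\frac{\rho}{2\eps}\,\vartheta_2\Big(\frac{y-y_0}\eps\Big).
\end{equation}
Between two dates we have $\psi_1'=-1$ and $\psi_{j+1}'=\psi_j$, so the series for $\Tc\tilde J$ telescopes. At $r_i$, the function $\psi_1$ jumps by $m_i$ and the other $\psi_j$ are continuous. Therefore
\begin{equation}\label{adjoint}
\Tc\tilde J=0\ \text{ on each }(r_i,r_{i+1}),\qquad\tilde J(r_i-,\cdot)-\tilde J(r_i+,\cdot)=m_i\,\Tc J(r_i,\cdot).
\end{equation}
Let $E(s)=\int\tilde J(s,x',w(s,x'))dx'$. Using \eqref{adjoint}, then \eqref{jumps} and $\tilde J_y\ge0$, we obtain
\begin{equation}\label{sumE}
\Sigma\le\sum_i\big(E(r_i-)-E(r_i+)\big)=\sum_i\big(E(r_{i+1}-)-E(r_i+)\big).
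\end{equation}
The rearrangement is justified by the decay of $\rho$.

\smallskip
\noindent\textit{Step 4. The derivative of $E$.} Let $s$ be off the grid and $\xi=Dw(s,x')-p$. All functions of $y$ are now evaluated at $y=w(s,x')$. For such a function $\varphi$, the total gradient in $x'$ is $\nabla\varphi+\varphi_y\xi$. Integrating by parts and using $\Tc\tilde J=0$, we get
\begin{equation}\label{dE}
E'(s)=\int\Big[\tilde J_y\,(\partial_sw+G_0)-\tfrac12\,a_0\nabla\tilde J_y\cdot\xi\Big]dx' .
\end{equation}
If $s\notin[0,T]$, then $\partial_sw=0$, and $E'(s)\le C\eps^{-1}\int\rho\,dx'$.

If $s\in(0,T)$, we insert $\partial_sw=-\frac12\Tr(aD\xi)-G(s,x',w,Dw)$ in \eqref{dE} and integrate by parts again, which is possible since $a=a(s,x')$ is Lipschitz. This gives
\[
E'(s)=\int\Big[\tfrac12\tilde J_{yy}\,a\xi\cdot\xi+\tfrac12(a-a_0)\nabla\tilde J_y\cdot\xi+\tfrac12\tilde J_y\,\mathrm{div}\,a\cdot\xi+\tilde J_y\big(G_0-G(s,x',w,Dw)\big)\Big]dx' .
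\]
We have $|a-a_0|\le C\eps\Delta$. By \eqref{close}, we also have $|G_0-G(s,x',w,Dw)|\le C(\eps\Delta+|\xi|)$ and $\vartheta_2((w-y_0)/\eps)\ge c\Delta^{-2}$. With \eqref{signs} and Young's inequality,
\[
E'(s)\le\int\rho\Big[-\frac{c|\xi|^2}{\eps\Delta^2}+C\Delta|\xi|+C\eps\Delta\Big]dx'\le C\eps\int\rho\,\Delta^4dx' .
\]

\noindent\textit{Step 5. Conclusion.} By \eqref{eqw}, \eqref{sumE} and Step 4,
\[
\Nc[\bar w](t,x)\le\pi(t):=C\eps+\frac C\eps\int\vartheta_8(s)\,\mathbf 1_{t+\eps^2s\notin[0,T]}\,ds .
\]
The last integral, integrated over $t\in[0,T]$, is at most $\eps^2\int|s|\vartheta_8(s)ds$. Hence $\int_0^T\pi\le C\eps$.
\end{proof}

\subsection{Convergence of the discretely constrained BSDE}

\begin{proof}[Proof of Theorem \ref{thm-half}]
Since $v$ and $v^\Rc$ are bounded, we may assume $\eps=\Lambda|\Rc|^{1/2}\le1$. The function
\[
W(t,x)=\bar w(t,x)+e^{L(T-t)}\Big(C\eps+\int_t^T\pi(s)ds\Big)
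\]
satisfies $\Nc[W]\le0$, $DW\in\Cc$ and $W(T,\cdot)\ge g$. By It\^o's formula, it defines a solution of \eqref{cbsde}. Minimality gives $v\le W\le v^\Rc+C\eps$.
\end{proof}

\begin{Corollary}\label{cor-Z}
For every initial condition $(t,x)$, we have $0\le Y_s-Y_s^\Rc\le\Err(\Rc)$ for $s<T$, and
\[
\E\int_t^T|Z_s-Z^\Rc_s|^2ds\le C\,\Err(\Rc).
\]
\end{Corollary}

\begin{proof}
The first claim follows from \eqref{markov}. Apply It\^o's formula to $(Y-Y^\Rc)^2$ on each step and sum. The process $Y-Y^\Rc$ is nonnegative, jumps only upwards and vanishes at $T-$, so the boundary terms have a nonpositive sum. Hence
\[
\E\int_t^T|Z-Z^\Rc|^2ds\le2\,\Err(\Rc)\,\E\int_t^T\big(L\,\Err(\Rc)+L|Z-Z^\Rc|+k(s,X_s)\big)ds .
\]
We conclude by Theorem \ref{thm-reg} and Young's inequality.
\end{proof}

\section{The exact order of convergence}\label{sec5}

\subsection{The origin is an interior point}

In this subsection, $\Cc$ contains the ball of center $0$ and radius $\varrho>0$, and constants $C_\varrho$ may also depend on $\varrho$.

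\begin{Theorem}\label{thm-one}
(i) For every grid, $\Err(\Rc)\le C_\varrho|\Rc|_*$. In particular, the grid $r_i=T-T(1-i/N)^2$ satisfies $\Err(\Rc)\le C_\varrho/N$.

\noindent(ii) For every $x\in\R^d$ and every grid with $N$ steps, $\Err(\Rc)\ge\frac cN\big(\E[(K^{0,x}_{T-})^{1/2}]\big)^2$.
\end{Theorem}

For the proof, we show that a small dilation of $v$ is almost a subsolution of the scheme. Postponing the drift $\beta$ in \eqref{Xhat} to the next date has a cost proportional to the distance it travels, and the dilation compensates for this cost.

\begin{Lemma}\label{lem-step}
There are $h_0=h_0(d,T,L)>0$ and $C_\varrho$ such that, if $t<t'<T$, $h=t'-t\le h_0$ and $C_\varrho h/\sqrt{T-t'}\le\eta\le1$, then
\[
S_{t,t'}F_\Cc\big[(1+\eta)v(t',\cdot)\big]\ge(1+\eta)v(t,\cdot)-C\eta h .
\]
\end{Lemma}

\begin{proof}
Fix $n$ and $x$, and write $u=u_n$. By Proposition \ref{prop-second}, we can take $M=C/\sqrt{T-t'}$ on $I=[t,t']$. Let $X=X^{t,x}$ and let $\hat X$ solve \eqref{Xhat}. We write $b,\sigma$ for the coefficients at $(s,X_s)$, and $\hat b,\hat\sigma,\beta_s$ for those at $(s,\hat X_s)$. Set
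\[
\nu_s=\int_t^s\beta_rdr,\qquad V_s=\int_t^s|\beta_r|dr,\qquad R=\hat X-X-\nu,\qquad p_s=Du(s,\hat X_s).
\]
Then $dR=(\hat b-b)ds+(\hat\sigma-\sigma)dB$, and
\begin{equation}\label{coefR}
|\hat b-b|+|\hat\sigma-\sigma|\le C\min\{1,V+|R|\}.
\end{equation}

\noindent\textit{Step 1. Dynamics of $u$ and $Du$ along $\hat X$.} Let $\Pi$ be the projection on $\Cc$. Since $\beta=2n(p-\Pi p)$, we have $\delta(\beta)=\beta\cdot\Pi p$. Thus $\varrho|\beta|\le\delta(\beta)\le C|\beta|$, and $\beta\cdot p-H_n(p)=\delta(\beta)+H_n(p)$. By \eqref{pen}, the drift of $u(s,\hat X_s)$ is at least $\delta(\beta_s)-\hat f_s$, where $\hat f_s=f(s,\hat X_s,u(s,\hat X_s),\hat\sigma^\top p_s)$.

Next, apply It\^o's formula to $w_{(0,z)}/|z|$, and let $z\to0$ along a coordinate axis. Since $\Bc_{(0,z)}\le nM^2|z|^2$, inequality \eqref{shift} yields
\[
dp_s=\alpha_sds+D^2u(s,\hat X_s)\,\hat\sigma\,dB_s,\qquad|\alpha|\le CM .
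\]

\noindent\textit{Step 2. An approximate subsolution.} Define
\[
\bar Y_s=(1+\eta)\big(u(s,\hat X_s)-p_s\cdot R_s-M|R_s|^2\big)-\int_t^s\delta(\beta_r)dr .
\]
Then $\bar Y_t=(1+\eta)u(t,x)$. By Taylor's formula, the sublinearity of $\delta$ and \eqref{below},
\begin{equation}\label{terminal}
\bar Y_{t'}\le(1+\eta)u(t',X_{t'}+\nu_{t'})-\delta(\nu_{t'})\le F_\Cc[(1+\eta)v(t',\cdot)](X_{t'})+C/n .
\end{equation}
By Step 1 and \eqref{coefR}, the drift and the diffusion coefficient of $p\cdot R+M|R|^2$ are both bounded by $CM(V+|R|)$. If $\bar Z$ is the diffusion coefficient of $\bar Y$, it follows that
\[
|f(s,X_s,\bar Y_s,\bar Z_s)-(1+\eta)\hat f_s|\le C\eta+CM\big(V_s+|R_s|+|R_s|^2\big).
\]
Hence $d\bar Y=-(f(s,X,\bar Y,\bar Z)+\lambda)ds+\bar Z\cdot dB$, with
\begin{equation}\label{lambda}
\lambda_s\le-\eta\varrho|\beta_s|+C\eta+CM\big(V_s+|R_s|+|R_s|^2\big).
\end{equation}

\noindent\textit{Step 3. Conclusion.} Let $R_*=\sup_{[t,t']}|R|$. By \eqref{lin}, \eqref{terminal} and \eqref{lambda},
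\[
(1+\eta)u(t,x)-S_{t,t'}F_\Cc[(1+\eta)v(t',\cdot)](x)\le\frac Cn+C\eta h-c\eta\varrho\,\E^\Q[V_{t'}]+CMh\,\E^\Q[V_{t'}+R_*+R_*^2].
\]
The Burkholder--Davis--Gundy inequalities under $\Q$ and \eqref{coefR} give
\[
\E^\Q[R_*+R_*^2]\le C\sqrt h\,\E^\Q[V_{t'}+R_*].
\]
For $h_0$ small, this implies $\E^\Q[R_*+R_*^2]\le\E^\Q[V_{t'}]$. The last two terms of the previous bound then have a nonpositive sum as soon as $c\eta\varrho\ge2CMh$. We conclude by letting $n\to\infty$ along the subsequence for which $u_n\to v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-one}]
(i) Let $\omega=|\Rc|_*$ and $\eta=\sqrt2C_\varrho\omega$, with the constant of Lemma \ref{lem-step}. We may assume $\eta\le1$ and $\omega\sqrt T\le h_0$, since $\Err(\Rc)\le C$. Put
\[
e(t)=\sup_x\big((1+\eta)v-v^\Rc\big)^+(t,x).
\]
If $T-t\le4\omega^2$, then $e(t)\le C(\omega+\eta)$ by \eqref{holderR} and Theorem \ref{thm-reg}.

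Otherwise, let $t\in[r_i,r_{i+1})$. Then $h_i\le\omega\sqrt{T-r_i}\le(T-r_i)/2$, so that $h_i/\sqrt{T-r_{i+1}}\le\sqrt2\omega$. Since $v^\Rc(r_{i+1},\cdot)$ is its own facelift,
\[
v^\Rc(r_{i+1},\cdot)\ge F_\Cc[(1+\eta)v(r_{i+1},\cdot)]-e(r_{i+1}).
\]
Applying $S_{t,r_{i+1}}$ and Lemma \ref{lem-step}, we get $e(t)\le\exp(Lh_i)\,e(r_{i+1})+C\eta h_i$. By backward induction, $e\le C(\omega+\eta)$, which proves the bound. The graded grid has $|\Rc|_*\le2\sqrt T/N$.

(ii) Letting $t\downarrow r_i$ and using $v^\Rc\le v$, we get $v(r_i,\cdot)-S_{r_i,r_{i+1}}v(r_{i+1},\cdot)\le\Err(\Rc)$. Apply \eqref{lin} on each step with $\lambda_s=k(s,X^{0,x}_s)$, and concatenate the changes of measure into a single $\Q$. Summing over $i$ gives $\E^\Q[K_{T-}]\le e^{LT}N\,\Err(\Rc)$. Finally, by the Cauchy--Schwarz inequality,
\[
\big(\E[K_{T-}^{1/2}]\big)^2\le\E^\Q[K_{T-}]\;\E\big[(d\Q/d\P)^{-1}\big]\le C\,\E^\Q[K_{T-}].\qedhere
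\]
\end{proof}

\subsection{The origin is not an interior point}

\begin{Theorem}\label{thm-lower}
Suppose $0\notin\operatorname{int}\Cc$, and let $b=0$, $\sigma=I_d$, $g=0$. There is a driver $f(t,x)$ satisfying \textbf{(H$f,g$)} such that, for every $N$ and every grid with $N$ steps,
\[
v(0,x)-v^\Rc(0,x)\ge\frac c{\sqrt N},\qquad x\in\R^d .
\]
\end{Theorem}

\begin{proof}
A supporting hyperplane at $0$ gives a unit vector $e$ with $\delta(e)=0$. Let $(\varphi_j)_{j\ge0}$ be the continuous, piecewise affine partition of unity on $\R$ with $\varphi_0=1$ on $(-\infty,1]$ and $\varphi_j=1$ on $[j^2+1,(j+1)^2]$ for $j\ge1$. Let $(s_j)_{j\ge0}$ enumerate the rationals of $[0,T]$, and set
\[
f(t,x)=-\sum_{j\ge0}\varphi_j(x\cdot e)\,|t-s_j|^{1/2}.
\]
This function is bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$. For a constant $\lambda$, we have $S_{r_i,r_{i+1}}\lambda=\lambda+f_i$, where $f_i(x)=\E\int_{r_i}^{r_{i+1}}f(s,X_s^{r_i,x})ds$.

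With probability at least $c$, the process $X^{r_i,x}\cdot e$ stays within $\frac12$ of its starting point during the step. It then meets the supports of at most two functions $\varphi_j,\varphi_{j'}$. On at least half of $[r_i,r_{i+1}]$, the distance to $\{s_j,s_{j'}\}$ is at least $h_i/8$. Hence $f_i\le-ch_i^{3/2}$. The facelift preserves constant upper bounds, so Jensen's inequality gives
\[
v^\Rc(0,\cdot)\le-c\sum_ih_i^{3/2}\le-c\,T^{3/2}N^{-1/2}.
\]

On the other hand, $F_\Cc[f_i](x)\ge f_i(x+\lambda e)$ for all $\lambda\ge0$. Place $(x+\lambda e)\cdot e$ at the middle of $[j^2+1,(j+1)^2]$, and let $j\to\infty$ with $s_j\to r_i$. This gives $F_\Cc[f_i]\ge-h_i^{3/2}$. Therefore $v(0,\cdot)\ge v^{\Rc'}(0,\cdot)\ge-T|\Rc'|^{1/2}$ for every grid $\Rc'$, and so $v(0,\cdot)\ge0$.
\end{proof}

\begin{Remark}\label{rem-unbounded}
All our results hold for an unbounded closed convex set $\Cc\ni0$. By \cite[Theorem 4.2]{Peng99}, the minimal solution is the limit of the BSDEs with terminal value $g(X_T)$ and driver $f+n\,\dist((\sigma^\top)^{-1}z,\Cc)$. Step 2 of the proof of Proposition \ref{prop-pen}, with $t=t'$, applies to mollifications of $g$ and of this convex penalty. So these BSDEs satisfy $|(\sigma^\top)^{-1}Z|\le L_0$, with $L_0=L_0(d,T,L)$. Let $\Cc_0=\Cc\cap\{|p|\le L_0\}$. Since $\dist(p,\Cc)=\dist(p,\Cc_0)$ for $|p|\le L_0$, the two sets have the same minimal solution. They also give the same facelift of any bounded $L_0$-Lipschitz function, hence the same $v^\Rc$ once $L_0$ exceeds the constant in \eqref{klw}.
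\end{Remark}

\appendix

\section{First order estimates for the penalized equation}

\begin{Proposition}\label{prop-pen}
Equation \eqref{pen} has a solution in $C_b^{1,2}([0,T]\times\R^d)$ satisfying \eqref{first}.
\end{Proposition}

\begin{proof}
\textit{Step 1. Existence.} Replace $H_n$ by $H=\phi(\dist(\cdot,\Cc))$, where $\phi$ is $C^1$, equal to $nr^2$ on $[0,R]$ and affine beyond. Then $H$ is convex, with a bounded and Lipschitz gradient. We use the linear theory of \cite[Chapter IV]{LSU68}. On time intervals of a fixed small length, Duhamel's formula defines a contraction for the norm $\|u\|_\infty+\|Du\|_\infty$. The resulting solution has a bounded source, so $u$ and $Du$ are H\"older continuous. The source is then H\"older continuous, and the Schauder estimates give $u\in C_b^{1,2}$. We prove \eqref{first} with a constant independent of $R$. The truncation is then inactive for large $R$.

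Since $Dg_n\in\Cc$, the penalty vanishes on the barriers \eqref{barrier} built on $\varphi=g_n$ and $r=T$. By comparison,
\begin{equation}\label{nearT}
|u(t,\cdot)-g_n|\le C\sqrt{T-t}.
\end{equation}

\noindent\textit{Step 2. Coupling.} Fix $(t,x)$ and $(t',x')$, and put $\theta=t'-t$ and $T'=\min\{T,T-\theta\}$. Let $\hat X$ solve \eqref{Xhat} with $\beta=DH(Du)$, and let
\[
dX'_s=\big(b(s+\theta,X'_s)+\beta(s,\hat X_s)\big)ds+\sigma(s+\theta,X_s')dB_s,\qquad X'_t=x' .
\]
The term $\beta$ cancels in the difference, so $\E\sup_{[t,T']}|\hat X-X'|^2\le C(|\theta|+|x-x'|^2)$. Let $\hat f$ and $f'$ be the values of $f(\cdot,u,\sigma^\top Du)$ at $(s,\hat X_s)$ and $(s+\theta,X'_s)$. By the convexity of $H$, the drift of $u(s,\hat X_s)-u(s+\theta,X'_s)$ is at least $f'-\hat f$. By \eqref{nearT}, the value of this process at $T'$ is at most $C(|\theta|^{1/2}+|\hat X_{T'}-X'_{T'}|)$. Linearizing $f$ in $(y,z)$ as in \eqref{lin}, we get
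\[
u(t,x)-u(t',x')\le C\,\E^\Q\Big[|\theta|^{1/2}+\sup_{[t,T']}|\hat X-X'|\Big]\le C\big(|\theta|^{1/2}+|x-x'|\big).
\]
Exchanging the two points completes the proof.
\end{proof}

\section{Band-limited kernels and quadrature on a grid}

The next two lemmas are variants of the inequalities of Bernstein and Bohr. The fixed point argument in the second one is standard in irregular sampling \cite{Gro92}. Fix a real, even Schwartz function $\chi$ on $\R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_\lambda=\lambda^{-1}\chi(\cdot/\lambda)$.

\begin{Lemma}\label{lem-kernel}
For $l\in\{2,8\}$, there is a smooth probability density $\vartheta_l$ on $\R$ such that
\[
c(1+|s|)^{-l}\le\vartheta_l(s)\le C(1+|s|)^{-l},\qquad|\vartheta_l^{(j)}|\le C^j\vartheta_l\quad\text{for all }j\ge1 .
\]
\end{Lemma}

\begin{proof}
Let $\omega(s)=(1+|s|)^{-l}$, and let $\vartheta_l$ be $\omega*\chi^2$ divided by its integral. The ratio $\omega(s-r)/\omega(s)$ lies between $(1+|r|)^{-l}$ and $(1+|r|)^l$, which gives the first claim. The Fourier transform of $\vartheta_l$ is supported in $[-4,4]$, so $\vartheta_l^{(j+1)}=\vartheta_l^{(j)}*\chi_{1/4}'$. Since $\omega*|\chi'_{1/4}|\le C\omega$, the second claim follows by induction.
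\end{proof}

\begin{Lemma}\label{lem-quad}
Let $(r_i)_{i\in\mathbb Z}$ be a grid of $\R$ with steps $h_i\le h$. There are a measure $m=\sum_im_i\delta_{r_i}$ with $\frac23h_i\le m_i\le\frac43h_i$, and functions $\psi_j$, $j\ge1$, such that, in the sense of distributions,
\[
\psi_1'=m-1,\qquad\psi_{j+1}'=\psi_j,\qquad|\psi_j|\le(Ch)^j .
\]
\end{Lemma}

\begin{proof}
For a bounded function $\mu$, let $I\mu(s)=\int_s^{r_{i+1}}\mu$ for $s\in[r_i,r_{i+1})$. Then $\|I\mu\|_\infty\le h\|\mu\|_\infty$. With $\lambda=4h\|\chi'\|_{L^1}$, the operator $\mu\mapsto\chi_\lambda'*I\mu$ has norm at most $\frac14$ on $L^\infty$. So the equation $\mu=1-\chi'_\lambda*I\mu$ has a solution, and $|\mu-1|\le\frac13$. Set
\[
m_i=\int_{r_i}^{r_{i+1}}\mu,\qquad\psi_1=I\mu-\chi_\lambda*I\mu .
\]
Since $(I\mu)'=m-\mu$, we have $\psi_1'=m-1$. Also $|\psi_1|\le Ch$, and $\chi_{2\lambda}*\psi_1=0$ because $\chi_{2\lambda}*\chi_\lambda=\chi_{2\lambda}$.

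The function $\phi=\mathbf 1_{\R_+}-\chi_{2\lambda}*\mathbf 1_{\R_+}$ satisfies $\|\phi\|_{L^1}\le Ch$ and $\phi'=\delta_0-\chi_{2\lambda}$. Define $\psi_{j+1}=\phi*\psi_j$. By induction, $\chi_{2\lambda}*\psi_j=0$, so that $\psi_{j+1}'=\psi_j$, and the bound follows.
\end{proof}

\end{document}
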